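\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sg}{\Sigma_{\mathrm g}}
\newcommand{\Sa}{\Sigma_{\mathrm a}}

\title{Ellipsoidal proximal boosting: the number of weak learners needed to minimize non-differentiable losses}
\author{Claude}
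\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting builds a predictor by calling a weak learner repeatedly.
For non-differentiable losses, such as the absolute, pinball and hinge losses, the standard guarantees either degrade with the sample size or require about $\varepsilon^{-2}$ calls to reach accuracy $\varepsilon$.
This paper determines the number of calls for every bounded class of weak learners, without any edge assumption.
Up to universal constants in the number of calls and in the accuracy, the answer is a quantity $\Gamma(\varepsilon)$ defined by the largest determinants that the weak learners can form on data.
The upper bound is attained by a new algorithm, \emph{ellipsoidal proximal boosting}, which selects its proximal directions by a dimension-free cutting-plane rule and does not need to know $\Gamma$.
For decision trees of depth $q$ in dimension $d\ge q$, the optimal rate after $T$ calls is $(\log T)^{q-1}/T$, uniformly in the sample size.
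For classes of VC dimension $V$, the algorithm converges in $O(T^{-1/2-1/(2V)})$.
The method extends to margin maximization, at the cost of a logarithmic factor.
\end{abstract}

\section{Introduction}

Boosting turns a procedure that fits simple models, the weak learner, into one that fits accurate additive models \citep{freund1997,friedman2001}.
Every iteration calls the weak learner once and adds one term to the model.
The number of iterations thus governs both the cost of training and the size of the predictor.
A basic question is how many iterations are needed to minimize a given empirical risk.

The question is delicate when the loss is not differentiable, as in median regression, quantile regression and classification with the hinge loss.
\citet{grubb2011} showed that boosting along subgradients can fail, and obtained a rate $O(1/\sqrt T)$ by feeding the approximation errors back to the weak learner.
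\citet{fouillen2018} replaced subgradients by proximal directions, with the $O(1/T)$ rate of the proximal point method in mind.
They observed much faster convergence with trees, but their guarantee for non-differentiable losses is again $O(1/\sqrt T)$.
Both analyses assume that weak learners correlate with \emph{every} vector of pseudo-residuals, as do several analyses for smooth losses \citep{lu2020,zozoulenko2026}.
For trees of fixed depth, this correlation, called the edge, tends to zero as the sample size $n$ grows, and it may be exactly zero.

Without an edge, two general bounds are available.
Smoothing the loss and running a conditional gradient method takes $O(\varepsilon^{-2})$ calls \citep{shalev2010,lan2013}, and margin-maximizing boosters have bounds of the same kind \citep{ratsch2005,warmuth2008}.
Cutting-plane methods applied to the dual problem take about $n\log(1/\varepsilon)$ calls \citep{tarasov1988}.
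The first bound is optimal for the worst class of weak learners \citep{lan2013,klein2015}, but such classes are very different from trees.

There is evidence that simple classes allow more.
Their convex combinations admit sparser approximations \citep{makovoz1996}.
For the squared loss, the orthogonal greedy algorithm converges at the rate of the metric entropy of the convex hull \citep{siegel2022,li2024}.
These are the results closest to ours.
Their volume argument can be combined with smoothing, but it relies on unconstrained weights, so it controls neither the norm of the model nor its margin.
In noiseless classification, \citet{alon2021} reduce the number of calls for classes of small VC dimension by giving up linear aggregation.

The present paper answers the question class by class.
We attach to a class of weak learners a function $\Gamma$, its \emph{determinant entropy}.
For the absolute and hinge losses, in the model of Section~\ref{sec:problem}, the optimal number of calls $T^\star(\varepsilon)$ satisfies
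\begin{equation}\label{eq:main}
\tfrac13\,\Gamma(240\,\varepsilon)\;<\;T^\star(\varepsilon)\;\le\;30\,\Gamma(\varepsilon/15)+1 .
\end{equation}
The upper bound holds for all convex Lipschitz losses and all samples.
The algorithm that attains it also meets the two general bounds above.
For trees it converges in $O(1/T)$ up to logarithms, which is the rate that motivated proximal boosting.

Section~\ref{sec:problem} states the problem and defines $\Gamma$.
Section~\ref{sec:algorithm} presents the algorithm.
Section~\ref{sec:cv} gives the upper bound, two lower bounds and the extension to margins.
Section~\ref{sec:classes} evaluates $\Gamma$ for trees and for VC classes.
The proofs are in the appendices.

\section{Problem and notation}\label{sec:problem}

Let $(X_i,Y_i)_{1\le i\le n}$ be a sample in $\X\times\R$.
Let $\ell$ be a loss that is convex and $G$-Lipschitz continuous in its second argument.
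We write
\[
D(z)=\frac1n\sum_{i=1}^n\ell(Y_i,z_i),\qquad C(f)=D\big(f(X_1),\dots,f(X_n)\big),\qquad \ip{u}{v}_n=\frac1n\sum_{i=1}^nu_iv_i .
\]
The associated norm is $\|\cdot\|_n$, while $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the usual Euclidean product and norm.
Inside inner products, a function is identified with its vector of values on the sample.
The class $\F$ of weak learners is normalized as follows throughout the paper.
\begin{itemize}
\item[\textbf{(H)}] The elements of $\F$ map $\X$ to $[-1,1]$. Moreover $\F=-\F$, the constant function $1$ belongs to $\F$, and some element of $\F$ takes both values $-1$ and $1$.
\end{itemize}
Given a budget $B>0$ on the sum of the absolute weights, the problem is
\begin{equation}\label{P1}\tag{P1}
\underset{f\in B\conv\F}{\operatorname{minimize}}\quad C(f).
\end{equation}
As $B$ grows, the feasible set exhausts the linear span of $\F$.

A \emph{booster} sends $T$ vectors of pseudo-residuals $r\in\R^n$ to the weak learner, one at a time, and receives functions $g_1,\dots,g_T$.
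It returns $\sum_tw_tg_t$ with $\sum_t|w_t|\le B$.
Its risk is compared with that of a function $f^\star\in B\conv\F$, about which we assume only the following.
\begin{itemize}
\item[\textbf{(W)}] The answer $g$ to any query $r$ belongs to $\conv\F$ and satisfies $B\ip{r}{g}_n\ge\ip{r}{f^\star}_n$.
\end{itemize}
This is not a condition on the data.
The \emph{exact} weak learner, which maximizes $\ip{r}{g}_n$ over $\F$, satisfies (W) for every $f^\star\in B\conv\F$.
For $\pm1$-valued classes, it coincides with the least squares fit.
A weak learner that achieves a fraction $\theta$ of the maximum satisfies (W) for every $f^\star\in\theta B\conv\F$.

By contrast, $\F$ is said to have edge $\zeta$ if every $r$ can be fitted by a multiple of a weak learner with squared error at most $(1-\zeta^2)\|r\|^2$.
As an example, take $n$ distinct points on a line, trees of depth $q$, and alternating signs $r_i=\pm1$.
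The sum of $r$ over any leaf is $0$ or $\pm1$, so $\zeta^2\le2^q/n$.
For stumps on the four corners of a square, $\zeta=0$.

We now define the quantity that replaces the edge.
Let $\delta_0=1$ and, for $k\ge1$,
\[
\delta_k=\sup\Big\{\big|\det\big(h_j(x_i)\big)_{1\le i,j\le k}\big| : h_1,\dots,h_k\in\F,\ x_1,\dots,x_k\in\X\Big\}.
\]
The \emph{determinant entropy} of $\F$ at scale $\varepsilon>0$ is
\begin{equation}\label{eq:gamma}
\Gamma(\varepsilon)=\max_{k\ge0}\ \log\frac{\delta_k}{k!\,\varepsilon^k}.
\end{equation}
The ratio compares the volume $2^k\delta_k/k!$ of the largest cross-polytope spanned by $k$ weak learners on $k$ points with the volume of the cube $[-\varepsilon,\varepsilon]^k$.
The numbers $\delta_k^{1/k}$ are those of the determinant lower bound in discrepancy theory \citep{lovasz1986}.

Hadamard's inequality and $k!\ge(k/e)^k$ give
\begin{equation}\label{eq:hadamard}
\frac{\delta_k}{k!\,\varepsilon^k}\le\Big(\frac{e}{\varepsilon\sqrt k}\Big)^k ,
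\end{equation}
so the maximum in \eqref{eq:gamma} is attained at some $k\le e^2/\varepsilon^2$.
The function $\Gamma$ is non-negative and non-increasing.
By multilinearity, it is unchanged when $\F$ is replaced by $\conv\F$.
Finally, (H) implies $\delta_1=1$ and $\delta_2\ge2$, hence
\begin{equation}\label{eq:floor}
\Gamma(\varepsilon)\ge2\log(1/\varepsilon).
\end{equation}

\section{Algorithms}\label{sec:algorithm}

In this section we assume that $G=B=1$ and $D(0)=-1$.
This is obtained by replacing $\ell(y,z)$ with $(\ell(y,Bz)-\ell(y,0))/(GB)-1$, and multiplying the final model by $B$.

\subsection{Proximal directions and lower bounds on the risk}

Define the concave function
\[
\varphi(r)=\inf_{z\in\R^n}\big\{D(z)+\ip{r}{z}_n\big\}\in[-\infty,-1].
\]
For $\lambda>0$, let $\Prox^\lambda C(f)=(f-z)/\lambda$, where $z$ minimizes $D(z)+\|z-f\|_n^2/(2\lambda)$.
Up to a normalization by $n$, this is the proximal direction of \citet{fouillen2018}.
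By Moreau's decomposition,
\begin{equation}\label{eq:prox}
-\Prox^\lambda C(f)=\operatorname*{arg\,max}_{r\in\R^n}\Big\{\varphi(r)-\ip{r}{f}_n-\frac\lambda2\|r\|_n^2\Big\}.
\end{equation}

Each call to the weak learner produces a lower bound on the target risk.
Indeed, if $g$ is the answer to $r$, then (W) gives
\begin{equation}\label{eq:weak}
\varphi(r)-\ip{r}{g}_n\le\varphi(r)-\ip{r}{f^\star}_n\le C(f^\star).
\end{equation}
Let $b_t$ be the best of these lower bounds after $t$ calls.
Suppose that all convex combinations of $g_1,\dots,g_t$ have risk at least $b_t+\varepsilon$.
By duality, there is then a pair $(r,c)$ with $c\le\varphi(r)$ that satisfies all the inequalities
\begin{equation}\label{eq:cuts}
c-\ip{r}{g_s}_n-b_t\ge0,\qquad 1\le s\le t,
\end{equation}
with slack $\varepsilon$.
The booster should therefore choose its queries so that the polyhedron \eqref{eq:cuts} becomes thin quickly.

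\subsection{Boosting with inscribed ellipsoids}

The method of \citet{tarasov1988} queries the center of the largest ellipsoid inscribed in the current feasible set.
Its cost is proportional to the dimension, here $n+1$, because the volume accounts for all directions.
We remove this dependence with two changes.
First, the constraint $c\le\varphi(r)$ is imposed only on the center of the ellipsoid.
Second, the volume is replaced by a criterion that does not depend on the directions left untouched by the weak learners.

For a positive definite matrix $\Sigma$, let
\[
\|a\|_\Sigma=\sqrt{a^\top\Sigma a},\qquad \omega(\Sigma)=\tr(\Sigma-I)-\log\det\Sigma\ \ge0 .
\]
Let $a_s=(-g_s(X_1)/\sqrt n,\dots,-g_s(X_n)/\sqrt n,1)\in\R^{n+1}$ and $N=T/100$.
After $t$ calls, the next query is obtained from
\begin{equation}\label{P2}\tag{P2}
\begin{array}{cl}
\underset{r,\ c,\ \Sigma\succ0}{\operatorname{minimize}}& N\big(\|r\|_n^2+c^2\big)+\omega(\Sigma)\\[2mm]
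\text{subject to}& c\le\varphi(r),\qquad \sqrt N\,\big(c-\ip{r}{g_s}_n-b_t\big)\ge\|a_s\|_\Sigma\quad(1\le s\le t).
\end{array}
\end{equation}
This is a convex program in the variables $(r,c,\Sigma^{1/2})$, and it is feasible for $t=0$.
It only has to be solved to a constant accuracy.
Appendix~\ref{app:impl} gives details for the usual losses.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $T$ (number of calls).
\STATE Set $N\gets T/100$ and $b_0\gets-\infty$.
\FOR{$t=0$ \TO $T-1$}
\STATE If \eqref{P2} is infeasible, leave the loop.
\STATE Compute a feasible point $(r_t,c_t,\Sigma_t)$ of \eqref{P2} whose value is within $1/30$ of the optimum.
\STATE Let $g_{t+1}$ be the answer of the weak learner to $r_t$.
\STATE Set $b_{t+1}\gets\max\{b_t,\ \varphi(r_t)-\ip{r_t}{g_{t+1}}_n\}$.
\ENDFOR
\ENSURE $f_T$, a minimizer of $C$ over the convex hull of the weak learners received.
\end{algorithmic}
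\caption{Ellipsoidal proximal boosting.}\label{alg:epb}
\end{algorithm}

The following property, proved in Appendix~\ref{app:impl}, explains the name of the algorithm.

\begin{property}\label{prop:prox}
If $(r,c,\Sigma)$ solves \eqref{P2}, then $r=-\Prox^\lambda C(f)$ for some $\lambda>0$ and some $f\in\conv\{0,g_1,\dots,g_t\}$.
\end{property}

Algorithm~\ref{alg:epb} is thus a form of proximal boosting in which the weights and the proximal step are chosen anew at each iteration.
It is totally corrective in the sense of \citet{warmuth2008}.
Several ingredients of \eqref{P2} have appeared elsewhere.
Its objective is twice a Kullback--Leibler divergence between Gaussian laws, and confidence-weighted learning minimizes such a divergence under one constraint of the same form at a time \citep{crammer2008}.
A regularized volumetric barrier is used by \citet{lee2015}.

\section{Convergence results}\label{sec:cv}

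We return to general values of $G$ and $B$.
The first result bounds the number of calls made by Algorithm~\ref{alg:epb}.

\begin{theorem}\label{thm:upper}
Assume (H) and (W), and let $\ell$ be convex and $G$-Lipschitz continuous.
Let $\varepsilon\in(0,1]$.
If the output of Algorithm~\ref{alg:epb} satisfies $C(f_T)-C(f^\star)\ge\varepsilon GB$, then all $T$ calls were made and
\begin{equation}\label{eq:upper}
T\;\le\;10\log\det\Big(I_T+\frac{100}{T\varepsilon^2}K\Big)\;\le\;30\,\Gamma(\varepsilon/15),
\qquad K=\big(1+\ip{g_s}{g_t}_n\big)_{1\le s,t\le T}.
\end{equation}
In particular, $T>30\,\Gamma(\varepsilon/15)$ implies $C(f_T)-C(f^\star)<\varepsilon GB$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lipschitz}.
\end{proof}

The key step is that every call increases the optimal value of \eqref{P2} by at least $1/5$, whatever the dimension.
The middle term in \eqref{eq:upper} is known in other contexts as an information gain \citep{srinivas2010}, and it depends only on the weak learners that were returned.
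Since $K$ has trace at most $2T$ and rank at most $n+1$, this term is at most
\[
10\min\big\{200\,\varepsilon^{-2},\ (n+1)\log(1+200\,\varepsilon^{-2})\big\}.
\]
The conditional gradient and cutting-plane bounds are therefore two special cases of Theorem~\ref{thm:upper}.
The next result shows that the theorem cannot be improved for any class.

\begin{theorem}\label{thm:lower}
Assume (H). Consider the absolute loss with any $B>0$, or the hinge loss with $B=2$.
Let $1\le T\le\Gamma(240\,\varepsilon)/3$.
There exist a sample, a function $f^\star\in B\conv\F$ and a weak learner satisfying (W) such that every booster making $T$ calls, randomized or not, returns a model $f$ with
\[
C(f)-C(f^\star)>\varepsilon B .
\]
The same holds for the pinball loss of level $\tau$, with $\tau\varepsilon B$ on the right-hand side.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

For these losses and budgets, let $T^\star(\varepsilon)$ be the least $T\ge1$ for which some booster guarantees $C(f)-C(f^\star)\le\varepsilon GB$ on every sample, whenever (W) holds.
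Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}.

The weak learner of Theorem~\ref{thm:lower} is adversarial: it remembers past queries and answers with elements of $\conv\F$.
The proof also uses the constraint on the weights.
Our second lower bound uses neither feature.

\begin{theorem}\label{thm:sparse}
Assume (H) and consider the absolute loss.
For every $\varepsilon>0$, there exist a sample, a finite symmetric subclass $\F'\subseteq\F$ and $f^\star\in\conv\F'$ with $C(f^\star)=0$, with the following property.
If a linear combination $f$ of $T$ elements of $\F'$ satisfies $C(f)\le\varepsilon$, then
\[
T\ge\sup_{L>1}\frac{\Gamma(240\,\varepsilon)-\Gamma(240\,L\varepsilon)}{2\log L}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

Theorem~\ref{thm:sparse} applies in particular to the exact weak learner over $\F'$, with arbitrary real weights.
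Its right-hand side is of order $\Gamma(240\,\varepsilon)$ when $\Gamma$ behaves like a positive power of $1/\varepsilon$, possibly multiplied by a power of $\log(1/\varepsilon)$.
In all cases it is within a factor $O(\log(1/\varepsilon))$ of $\Gamma(240\,\varepsilon)$, because $\Gamma(e)=0$.
So, in the worst case over subclasses, finding an accurate model takes about as many calls as the model needs terms.

We turn to margins.
For labels $Y_i\in\{-1,1\}$ and $\alpha\in[1/n,1]$, the soft margin of $f$ is
\[
m_\alpha(f)=\min_{v\in\mathcal V}\sum_{i=1}^nv_iY_if(X_i),\qquad
\mathcal V=\Big\{v\in\R^n:\ \sum_iv_i=1,\ 0\le v_i\le\frac1{\alpha n}\Big\}.
\]
For $\alpha=1/n$, it is the minimal margin $\min_iY_if(X_i)$.
Its Lipschitz constant for $\|\cdot\|_n$ can be as large as $\sqrt n$, so the geometry of \eqref{P2} has to be changed.

\begin{theorem}\label{thm:margin}
Assume (H), and (W) with $B=1$. Let $\varepsilon\in(0,1]$ and $\Lambda=\log(e/\alpha)$.
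If $T\ge200\,\Gamma\big(\varepsilon/(15\Lambda)\big)$, then the booster of Appendix~\ref{app:margin} makes at most $T$ calls and returns $f_T\in\conv\F$ with $m_\alpha(f_T)\ge m_\alpha(f^\star)-\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

The classical bound is $O(\Lambda/\varepsilon^2)$ \citep{ratsch2005,warmuth2008}.
For trees, Theorem~\ref{thm:margin} replaces it by $\Lambda/\varepsilon$ times a power of $\log(\Lambda/\varepsilon)$.
For the worst classes, it loses a factor $\Lambda$.
This theorem counts calls only: we do not claim that its queries can be computed in polynomial time.

\section{Analysis of standard weak learners}\label{sec:classes}

By trees of depth $q$, we mean functions on $\R^d$ computed by a binary tree of depth at most $q$, with splits of the form $x^{(l)}\le\theta$ and leaf values in $[-1,1]$.

\begin{theorem}\label{thm:classes}
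Assume (H) and let $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item For every class, $\Gamma(\varepsilon)\le e/(2\varepsilon^2)$. If the span of $\F$ has dimension $m$, then $\Gamma(\varepsilon)\le m\log(e/\varepsilon)$.
\item If $\F$ is $\pm1$-valued with VC dimension $V$, then $\Gamma(\varepsilon)\le(50/\varepsilon)^{2V/(V+1)}$.
\item If $\F$ is the class of trees of depth $q\ge1$ on $\R^d$ and $p=\min(q,d)$, then
\[
c_1\,\frac{\log^{p-1}(1/\varepsilon)}{\varepsilon}\le\Gamma(\varepsilon)\le c_2\,\frac{\log^{p-1}(1/\varepsilon)}{\varepsilon},
\]
where $c_1,c_2>0$ depend only on $q$ and $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

For VC classes, Algorithm~\ref{alg:epb} thus has excess risk $O(GB\,T^{-1/2-1/(2V)})$, with a universal constant.
For trees, we obtain the following.

\begin{corollary}\label{cor:trees}
Let $\F$ be the class of trees of depth $q\ge1$ on $\R^d$, and $p=\min(q,d)$.
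There are constants $c_3,c_4>0$, depending only on $q$ and $d$, such that the following holds.
\begin{enumerate}
\item Under (W), for every convex $G$-Lipschitz loss, every sample and every $T\ge2$, Algorithm~\ref{alg:epb} satisfies
\[
C(f_T)-C(f^\star)\le c_3\,GB\,\frac{\log^{p-1}T}{T}.
\]
For the losses and budgets of Theorem~\ref{thm:lower}, no booster has a better worst-case order under (W).
\item For the absolute loss and $\varepsilon$ small enough, there exist a sample and $f^\star\in\conv\F$ with $C(f^\star)=0$, on which any linear combination of trees of depth $q$ with risk at most $\varepsilon$ has at least $c_4\,\varepsilon^{-1}\log^{p-2}(1/\varepsilon)$ terms.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first point, apply Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:classes} with $\varepsilon$ a suitable constant multiple of $\log^{p-1}(T)/T$.
When this value exceeds $1$, use the trivial bound $2GB$.
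The second point is proved in Appendix~\ref{app:alltrees}.
\end{proof}

The second point allows all trees and all weights, however they are found.
It shows that no method that outputs a sum of trees improves on Algorithm~\ref{alg:epb} by more than one logarithmic factor in the worst case.

\begin{remark}
Because $f_T\in B\conv\F$, these bounds carry over to prediction.
Suppose that the sample is i.i.d., that $\mathbb E|\ell(Y,0)|<\infty$, and that the weak learner is exact.
Let $R(f)=\mathbb E\,\ell(Y,f(X))$, and let $\mathfrak R_n$ be the expected Rademacher complexity of $\F$.
Symmetrization and contraction \citep{bartlett2002} give, for $T>30\,\Gamma(\varepsilon/15)$,
\[
\mathbb E\,R(f_T)-\inf_{B\conv\F}R\le GB\,(\varepsilon+2\mathfrak R_n).
\]
For trees, $\mathfrak R_n=O(n^{-1/2})$.
This level is reached with $O(\sqrt n\log^{p-1}n)$ trees, whereas an $O(1/\sqrt T)$ guarantee asks for about $n$ trees.
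\end{remark}

\section{Conclusion}

The number of weak learners needed to minimize a non-differentiable loss is governed by the determinant entropy of the class.
Proximal directions attain this bound when the weights and the proximal step are chosen through an inscribed ellipsoid.
With trees, this gives the rate $1/T$ up to logarithms, with no edge assumption and no dependence on the sample size.

Our results concern the number of calls, and we have not run numerical experiments.
An iteration of Algorithm~\ref{alg:epb} costs more than one of stagewise boosting, and it would be useful to know whether a cheaper update has the same guarantee.
Two logarithmic questions also remain open: the exact number of calls when the weak learner is exact over all trees, and the best dependence on $\Lambda$ in Theorem~\ref{thm:margin}.

\appendix

\section{Analysis of the ellipsoidal method}

\subsection{Setting}

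Fix finitely many inequalities $\ip{a_s}{x}\ge\beta_s$ in a Euclidean space.
Say that $(x,\Sigma)$ is \emph{inscribed} if $\Sigma\succ0$ and $\ip{a_s}{x}-\beta_s\ge\|a_s\|_\Sigma$ for all $s$.

Given $\Sigma,\Sigma'\succ0$, let $A=\Sigma^{1/2}$ and $Q=(A^{-1}\Sigma'A^{-1})^{1/2}$, so that $\Sigma'=AQ^2A$.
We use two means of $\Sigma$ and $\Sigma'$, the first of which is the matrix geometric mean:
\[
\Sg=AQA,\qquad \Sa=A\Big(\frac{I+Q}2\Big)^2A .
\]
We have $\|a\|_\Sigma=\|Aa\|$ and $\|a\|_{\Sigma'}=\|QAa\|$.
The Cauchy--Schwarz and triangle inequalities therefore give, for all $a$,
\begin{equation}\label{eq:means1}
\|a\|_{\Sg}^2\le\|a\|_\Sigma\|a\|_{\Sigma'},\qquad \|a\|_{\Sa}\le\tfrac12\big(\|a\|_\Sigma+\|a\|_{\Sigma'}\big).
\end{equation}
Since $Q\preceq((I+Q)/2)^2\preceq(I+Q^2)/2$, we also have
\begin{equation}\label{eq:means2}
\Sg\preceq\Sa\preceq\tfrac12(\Sigma+\Sigma'),\qquad \log\det\Sg=\tfrac12\big(\log\det\Sigma+\log\det\Sigma'\big).
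\end{equation}

\begin{lemma}\label{lem:two}
Let $(x,\Sigma)$ and $(x',\Sigma')$ be inscribed, $\bar x=(x+x')/2$ and $\Delta=(x'-x)/2$.
Then $(\bar x,\Sg+\Delta\Delta^\top)$ and $(\bar x,\Sa)$ are inscribed.
Suppose moreover that $\ip{a}{x'-x}\ge\|a\|_{\Sigma'}$ for some $a\ne0$, and let $\theta=\|a\|_{\Sigma'}/\|a\|_\Sigma$.
Then
\[
\det(\Sg+\Delta\Delta^\top)\ge(1+\theta/4)\det\Sg,
\]
and $Q$ has an eigenvalue at most $\theta$.
\end{lemma}
\begin{proof}
Let $\sigma=\ip{a_s}{x}-\beta_s$ and $\sigma'=\ip{a_s}{x'}-\beta_s$.
The slack at $\bar x$ is $(\sigma+\sigma')/2$, which is at least $\|a_s\|_{\Sa}$ by \eqref{eq:means1}.
Its square is
\[
\sigma\sigma'+\ip{a_s}{\Delta}^2\ge\|a_s\|_{\Sg}^2+\ip{a_s}{\Delta}^2 .
\]
This proves the first claim.
Next, $\det(\Sg+\Delta\Delta^\top)=(1+\Delta^\top\Sg^{-1}\Delta)\det\Sg$, and
\[
\Delta^\top\Sg^{-1}\Delta\ge\frac{\ip{a}{\Delta}^2}{\|a\|_{\Sg}^2}\ge\frac{\|a\|_{\Sigma'}^2/4}{\|a\|_\Sigma\|a\|_{\Sigma'}}=\frac\theta4 .
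\]
The last claim follows from $\|QAa\|=\theta\|Aa\|$.
\end{proof}

\begin{lemma}\label{lem:small}
For any vectors $a_1,\dots,a_T$ with Gram matrix $K$ and any $\rho>0$, there is $\Sigma\succ0$ such that $\|a_s\|_\Sigma\le\rho$ for all $s$ and $\omega(\Sigma)\le\log\det(I_T+K/\rho^2)$.
\end{lemma}
\begin{proof}
Take $\Sigma^{-1}=I+\rho^{-2}\sum_sa_sa_s^\top$.
Then $\Sigma^{-1}\succeq\rho^{-2}a_sa_s^\top$, which gives $\|a_s\|_\Sigma\le\rho$.
Moreover $\tr(\Sigma-I)\le0$ and $\det\Sigma^{-1}=\det(I_T+K/\rho^2)$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $g_1,\dots,g_T\in\conv\F$, let $\pi$ be a probability vector in $\R^n$, and let $K_\pi$ be the matrix with entries $\sum_i\pi_ig_s(X_i)g_t(X_i)$.
For all $\eta>0$,
\[
\log\det\Big(I_T+\frac{K_\pi}{2T\eta^2}\Big)\le\log2+2\,\Gamma(\eta).
\]
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, a principal minor of $K_\pi$ of order $k$ is at most
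$\delta_k^2\sum_{|S|=k}\prod_{i\in S}\pi_i\le\delta_k^2/k!$.
There are at most $T^k/k!$ such minors.
Expanding the determinant in principal minors gives
\[
\det\Big(I_T+\frac{K_\pi}{2T\eta^2}\Big)\le\sum_{k\ge0}2^{-k}\Big(\frac{\delta_k}{k!\,\eta^k}\Big)^2\le2e^{2\Gamma(\eta)}.\qedhere
\]
\end{proof}

\subsection{Lipschitz continuous convex loss}\label{app:lipschitz}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the normalization of Section~\ref{sec:algorithm} and the variable $x=\sqrt N\,(r/\sqrt n,c)$.
The objective of \eqref{P2} is then $J(x,\Sigma)=\|x\|^2+\omega(\Sigma)$.
The constraints say that $x$ lies in a fixed convex set, and that $(x,\Sigma)$ is inscribed for the inequalities $\ip{a_s}{x}\ge\sqrt N\,b_t$, $s\le t$.
Let $J_t\ge0$ be the optimal value after $t$ calls, with $J_t=+\infty$ if the problem is infeasible.

\emph{Step 1: $J_{t+1}\ge J_t+1/5$.}
Let $(x,\Sigma)$ be the point computed at iteration $t$.
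Let $(x',\Sigma')$ be any feasible point at iteration $t+1$.
It is also feasible at iteration $t$, since $b_{t+1}\ge b_t$.
We have
\[
c_t-\ip{r_t}{g_{t+1}}_n\le\varphi(r_t)-\ip{r_t}{g_{t+1}}_n\le b_{t+1},
\]
that is, $\ip{a_{t+1}}{x}\le\sqrt N\,b_{t+1}$.
Hence $\ip{a_{t+1}}{x'-x}\ge\|a_{t+1}\|_{\Sigma'}$, and Lemma~\ref{lem:two} applies with $a=a_{t+1}\neq0$.
The two pairs it provides are feasible at iteration $t$.
Let $\bar J$ be the average of $J(x,\Sigma)$ and $J(x',\Sigma')$.

Suppose first that $\theta\ge1/2$.
The term $\Delta\Delta^\top$ adds $\|\Delta\|^2$ to the trace, and this is compensated exactly by the identity $\|\bar x\|^2+\|\Delta\|^2=(\|x\|^2+\|x'\|^2)/2$.
With \eqref{eq:means2} and Lemma~\ref{lem:two}, we get
\[
J_t\le J(\bar x,\Sg+\Delta\Delta^\top)\le\bar J-\log(1+\theta/4)\le\bar J-\log\frac98 .
\]
Suppose now that $\theta<1/2$, and let $\theta_j$ be the eigenvalues of $Q$.
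By \eqref{eq:means2},
\[
J_t\le J(\bar x,\Sa)\le\bar J-\sum_j\log\frac{(1+\theta_j)^2}{4\theta_j}\le\bar J-\log\frac98,
\]
because every term of the sum is non-negative and some $\theta_j$ is less than $1/2$.
In both cases, since $J(x,\Sigma)\le J_t+1/30$,
\[
J(x',\Sigma')\ge J_t+2\log\frac98-\frac1{30}>J_t+\frac15 .
\]

\emph{Step 2: a point with large slack.}
Suppose that $t\le T$ calls were made and that $C(f_T)-C(f^\star)\ge\varepsilon$.
By \eqref{eq:weak}, $C(f_T)\ge b_t+\varepsilon$.
Since $f_T$ minimizes $C$ over $\conv\{g_1,\dots,g_t\}$, the function $D$ has a subgradient $-r$ at $f_T$, for the product $\ip{\cdot}{\cdot}_n$, such that $\ip{r}{g_s-f_T}_n\le0$ for all $s\le t$.
Let $c=\varphi(r)=C(f_T)+\ip{r}{f_T}_n$.
Then
\[
c-\ip{r}{g_s}_n-b_t\ge\varepsilon\qquad(1\le s\le t).
\]
So \eqref{P2} is feasible after $t$ calls, with $\Sigma$ small enough.
The loop was therefore not interrupted, and $t=T$.

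As $D$ is $1$-Lipschitz continuous for $\|\cdot\|_n$ and $\|f_T\|_n\le1$, we have $\|r\|_n\le1$ and $|c|\le3$.
Step~1 and Lemma~\ref{lem:small} with $\rho=\varepsilon\sqrt N$ give
\[
\frac T5\le J_T\le10N+\log\det\Big(I_T+\frac K{N\varepsilon^2}\Big).
\]
Since $N=T/100$, this is the first inequality in \eqref{eq:upper}.

\emph{Step 3: comparison with $\Gamma$.}
We have $K=K_\pi+\mathbf 1\mathbf 1^\top$ with $\pi$ uniform.
The rank-one term increases the log-determinant by at most $\log(1+100/\varepsilon^2)$.
Let $\eta=\varepsilon/15$, so that $100/\varepsilon^2\le1/(2\eta^2)$.
By Lemma~\ref{lem:gram} and \eqref{eq:floor},
\[
\log\det\Big(I_T+\frac{100}{T\varepsilon^2}K\Big)\le2\,\Gamma(\eta)+\log\frac{202}{\varepsilon^2}\le2\,\Gamma(\eta)+2\log\frac1\eta\le3\,\Gamma(\eta).\qedhere
\]
\end{proof}

\subsection{Margins}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
In this proof, $N=T/(100\Lambda)$ and $a_s=(Y_ig_s(X_i))_{i\le n}$.
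The booster chooses $v_t\in\mathcal V$, sends the query $r=(nv_{t,i}Y_i)_{i\le n}$ and receives $g_{t+1}$.
By (W),
\[
b_t:=\min_{1\le s\le t}\ip{v_{s-1}}{a_s}\ge m_\alpha(f^\star).
\]
Let $\mathcal V_t=\{v\in\mathcal V:\ip{v}{a_s}<b_t\text{ for all }s\le t\}$, with $\mathcal V_0=\mathcal V$.
For $v\in\mathcal V_t$, $\mu\in(0,\infty)^n$ and $M=\operatorname{diag}(\mu)$, define
\begin{align*}
\kappa_t(v,\mu)&=\min\Big\{\omega(M^{-1/2}\Sigma M^{-1/2}):\ \Sigma\succ0,\ \|a_s\|_\Sigma\le\sqrt N\,(b_t-\ip{v}{a_s})\text{ for all }s\le t\Big\},\\
E(v,\mu)&=1+\sum_{i=1}^n\big(v_i\log(n\mu_i)-\mu_i\big),\\
\Phi_t(v)&=\sup_\mu\big\{\kappa_t(v,\mu)+3N\,E(v,\mu)\big\}.
\end{align*}
Taking $\mu$ uniform shows that $\Phi_t\ge0$.
It is finite, since $\kappa_t$ grows at most logarithmically in $\sum_i\mu_i$, by Lemma~\ref{lem:small}.
Let $\Phi_t^\star=\inf_{\mathcal V_t}\Phi_t$.

The booster stops if $\mathcal V_t$ is empty.
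Otherwise it picks $v_t\in\mathcal V_t$ with $\Phi_t(v_t)\le\Phi_t^\star+0.01$.
It returns a maximizer $f_T$ of $m_\alpha$ over the convex hull of the weak learners received.

\emph{Step 1: two observations.}
Replacing by $1$ the eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$ that exceed $1$ preserves feasibility and decreases $\omega$.
So the minimizer in $\kappa_t$ satisfies $\Sigma\preceq M$.

For the same reason, $\kappa_t$ is the minimum over feasible $\Sigma$ of $\sum_j\psi(\min(\lambda_j,1))$, where $\psi(\lambda)=\lambda-1-\log\lambda$ and the $\lambda_j$ are the eigenvalues of $\Sigma^{1/2}M^{-1}\Sigma^{1/2}$.
Hence $\kappa_t$ is non-decreasing in $\mu$.
Since $E(v,\cdot)$ increases with $\mu_i$ on $(0,v_i]$, the supremum in $\Phi_t(v)$ may be restricted to $\mu\ge v$.

\emph{Step 2: $\Phi^\star_{t+1}\ge\Phi^\star_t+0.05$.}
Let $v=v_t$ and $v'\in\mathcal V_{t+1}\subseteq\mathcal V_t$.
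Set $\bar v=(v+v')/2$ and $u=(v'-v)/2$.
Fix a positive vector $\bar\mu\ge\bar v$, and let $\bar M=\operatorname{diag}(\bar\mu)$.
Define
\[
\xi_i=u_i/\bar\mu_i\in[-1,1],\qquad\mu_i=\bar\mu_ie^{-\xi_i},\qquad\mu_i'=\bar\mu_ie^{\xi_i}.
\]
Since $\cosh\xi-1\le2\xi^2/3$ on $[-1,1]$,
\begin{equation}\label{eq:ent}
\frac{E(v,\mu)+E(v',\mu')}2-E(\bar v,\bar\mu)=\sum_i\big(u_i\xi_i-\bar\mu_i(\cosh\xi_i-1)\big)\ge\frac13\sum_i\frac{u_i^2}{\bar\mu_i}.
\end{equation}
Let $\Sigma$ and $\Sigma'$ attain $\kappa_t(v,\mu)$ and $\kappa_{t+1}(v',\mu')$, and let $\bar\kappa$ be the average of these two values.
By \eqref{eq:means1}, $(\Sg)_{ii}/\bar\mu_i\le(\Sigma_{ii}/\mu_i+\Sigma'_{ii}/\mu_i')/2$.
Together with \eqref{eq:means2} and $\bar\mu_i^2=\mu_i\mu_i'$, this gives
\[
\omega(\bar M^{-1/2}\Sg\bar M^{-1/2})\le\bar\kappa .
\]

We apply Lemma~\ref{lem:two} to $x=\sqrt N\,v$, $x'=\sqrt N\,v'$, the inequalities $\ip{-a_s}{x}\ge-\sqrt N\,b_t$ for $s\le t$, and $a=-a_{t+1}$.
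Both pairs are inscribed, since $b_{t+1}\le b_t$.
Moreover $\ip{v}{a_{t+1}}\ge b_{t+1}>\ip{v'}{a_{t+1}}$, so $a\neq0$ and $\ip{a}{x'-x}\ge\|a\|_{\Sigma'}$.

If $\theta\ge1/8$, the feasible matrix $\Sg+Nuu^\top$ gives
\begin{equation}\label{eq:kappa}
\kappa_t(\bar v,\bar\mu)\le\bar\kappa+N\sum_i\frac{u_i^2}{\bar\mu_i}-0.03,
\end{equation}
because $\log(33/32)>0.03$.

If $\theta<1/8$, let $w$ be a unit eigenvector of $Q$ with eigenvalue less than $1/8$.
Since $((I+Q)/2)^2=Q+((I-Q)/2)^2$ and $(7/16)^2\ge1/8$, we have
\[
\widetilde\Sigma:=A\big(Q+ww^\top/8\big)A\preceq\Sa .
\]
So $\widetilde\Sigma$ is feasible at $\bar v$.
Replacing $\Sg$ by $\widetilde\Sigma$ increases the log-determinant by at least $\log2$.
It increases the trace term by $\|\bar M^{-1/2}Aw\|^2/8\le e/8$, because $A^2\preceq M\preceq e\bar M$.
As $\log2-e/8>0.03$, inequality \eqref{eq:kappa} holds in this case too.

Combining \eqref{eq:ent} and \eqref{eq:kappa}, and taking the supremum over $\bar\mu$, yields
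\[
\Phi_t^\star\le\Phi_t(\bar v)\le\frac{\Phi_t(v)+\Phi_{t+1}(v')}2-0.03 .
\]
Since $\Phi_t(v)\le\Phi_t^\star+0.01$, we obtain $\Phi_{t+1}(v')\ge\Phi_t^\star+0.05$.

\emph{Step 3: conclusion.}
Suppose that $t\le T$ calls were made and that $m_\alpha(f_T)<m_\alpha(f^\star)-\varepsilon$.
By the minimax theorem, some $v\in\mathcal V$ satisfies $\ip{v}{a_s}<b_t-\varepsilon$ for all $s\le t$.
Thus $t=T$, and $\Phi_T(v)\ge0.05\,T$ by Step~2.

Write any $\mu$ as $m\pi$, with $m>0$ and $\pi$ a probability vector.
Gibbs' inequality gives $\sum_iv_i\log(n\pi_i)\le\sum_iv_i\log(nv_i)\le\log(1/\alpha)$.
Hence
\[
3N\,E(v,\mu)\le3N(\Lambda+\log m-m)\le3N\Big(\Lambda-\frac m2\Big)=\frac{3T}{100}-\frac m\Lambda\cdot\frac{3T}{200}.
\]
Let $\eta=\varepsilon/(15\Lambda)$, so that $1/(N\varepsilon^2)\le1/(2T\eta^2\Lambda)$.
We apply Lemma~\ref{lem:small} to the vectors $M^{1/2}a_s$, then the inequality $\log(1+yz)\le(1+y)\log(1+z)$ for $y,z\ge0$, then Lemma~\ref{lem:gram} and \eqref{eq:floor}.
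This gives
\[
\kappa_T(v,\mu)\le\log\det\Big(I_T+\frac m\Lambda\cdot\frac{K_\pi}{2T\eta^2}\Big)\le\Big(1+\frac m\Lambda\Big)3\,\Gamma(\eta)\le\Big(1+\frac m\Lambda\Big)\frac{3T}{200}.
\]
Adding the last two displays shows that $\Phi_T(v)\le0.045\,T$, a contradiction.
\end{proof}

\section{Lower bounds}

Given a scale $\eta$, let $k$ attain the maximum in the definition of $\Gamma(\eta)$.
When $k\ge1$, we choose $h_1,\dots,h_k\in\F$ and $X_1,\dots,X_k\in\X$ such that the matrix $H=(h_j(X_i))_{i,j}$ satisfies
\begin{equation}\label{eq:H}
|\det H|\ge\tfrac34\,\delta_k=\tfrac34\,k!\,\eta^ke^{\Gamma(\eta)} .
\end{equation}
The three proofs below use these $n=k$ sample points.

\subsection{Number of calls}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The absolute and pinball losses are homogeneous, so we may take $B=2$.
Let $\eta=240\,\varepsilon$, $\rho=\eta/(8e^2)$ and $\Gamma=\Gamma(\eta)\ge3$.
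By \eqref{eq:floor} and $\delta_1=1$, we have $k\ge2$.
Take $Y_i=1$ for all $i$ and $f^\star=1$, so that $C(f^\star)=0$.

\emph{Step 1: a convex body of dual vectors.}
Write $\mathbf 1=H\beta$.
The entries of $H$ lie in $[-1,1]$, so $|\beta_j|\ge1/k$ for some $j$.
Replacing column $j$ by $\mathbf 1$ multiplies the determinant by $\beta_j$.
After reordering, we may thus assume that $h_k=1$, at the cost of a factor $k$ in \eqref{eq:H}.

The map $r\mapsto(\ip{r}{h_j}_n)_{j\le k}$ sends $[0,1]^k$ onto a centrally symmetric convex body of volume $|\det H|/k^k$, whose last coordinate ranges over $[0,1]$.
Let $Z_0\subseteq[-1/2,1/2]^{k-1}$ be its section at height $1/2$.
By Brunn's theorem, this central section has the largest volume among the parallel sections, so $\vol Z_0\ge|\det H|/k^k$.
Using $k!\ge(k/e)^k$, $k\le2^{k-1}$ and \eqref{eq:floor}, we get
\[
\vol Z_0\ge\frac{3\eta}{4e}\,e^{\Gamma}\Big(\frac\eta{2e}\Big)^{k-1}\ge\frac{e^{\Gamma/2}}4(4e\rho)^{k-1}\ge4^{T-1}(4e\rho)^{k-1}.
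\]

\emph{Step 2: the weak learner.}
It maintains nested convex bodies $Z_t$ with $\vol Z_t\ge4^{-t}\vol Z_0$.
At call $t\le T$, let $U$ be uniform on $Z_{t-1}$.
Its differential entropy is at least $(k-1)\log(4e\rho)$.
By subadditivity, some coordinate $U_j$ has entropy at least $\log(4e\rho)$.

The density of $U_j$ is log-concave.
A log-concave density on $\R$ with entropy $\mathsf h$ is bounded by $e^{1-\mathsf h}$ \citep{bobkov2011}, so this density is at most $1/(4\rho)$.
Let $\theta\in[-1/2,1/2]$ be the median of $U_j$.
Each of the events $U_j\ge\theta+\rho$ and $U_j\le\theta-\rho$ then has probability at least $1/4$.

Given the query $r$, choose a sign $s\in\{-1,1\}$ such that $s\ip{r}{h_j-2\theta}_n\ge0$.
Answer and update with
\[
g_t=\frac12+\frac s4(h_j-2\theta),\qquad Z_t=\{z\in Z_{t-1}:s(z_j-\theta)\le-\rho\}.
\]
Then $g_t\in\conv\F$ and $2\ip{r}{g_t}_n\ge\ip{r}{1}_n$, so (W) holds.
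Also $\vol Z_t\ge\vol Z_{t-1}/4$.

\emph{Step 3: the final model.}
Pick a point of $Z_T$, and a corresponding vector $r^\star\in[0,1]^k$ with $\ip{r^\star}{1}_n=1/2$.
By construction, $0\le\ip{r^\star}{g_t}_n\le(1-\rho)/4$ for all $t\le T$.
If $f=\sum_tw_tg_t$ with $\sum_t|w_t|\le2$, then
\[
\frac1n\sum_{i=1}^n\big(1-f(X_i)\big)_+\ge\ip{r^\star}{1-f}_n\ge\frac\rho2>2\varepsilon .
\]
The left-hand side is the hinge risk.
It is at most the absolute risk, and at most $1/\tau$ times the pinball risk.
\end{proof}

\subsection{Number of terms}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We use a volume argument in the spirit of \citet{lovasz1986}.
Let $\eta=240\,\varepsilon$.
For all $L>1$, we have $\Gamma(L\eta)\ge\Gamma(\eta)-k\log L$.
There is thus nothing to prove if $k=0$.
Otherwise, it suffices to show that $j=\lfloor k/2\rfloor$ terms are not enough.
Let $m=k-j\ge k/2$.

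Let $\F'=\{\pm h_1,\dots,\pm h_k\}$ and draw $w$ uniformly in $[-1/k,1/k]^k$.
Set $f^\star=\sum_iw_ih_i\in\conv\F'$ and $Y=Hw$.
Fix $S\subseteq\{1,\dots,k\}$ with $|S|=j$.
Suppose that $\|Y-Hw'\|_1\le k\varepsilon$ for some $w'$ supported on $S$.
Then $w_{S^c}\in k\varepsilon P$, where $P\subseteq\R^m$ is the absolute convex hull of the $k$ columns of $(H^{-1})_{S^c,\cdot}$.

Every point of $P$ is an absolutely convex combination of at most $m$ of these columns.
By Jacobi's complementary minor identity, each minor of $H^{-1}$ of order $m$ is at most $\delta_j/|\det H|$ in absolute value.
Hence
\[
\vol P\le\binom km\frac{2^m}{m!}\,\frac{\delta_j}{|\det H|}.
\]
The choice of $k$ gives $\delta_j/\delta_k\le j!/(k!\,\eta^m)$.
The vector $w_{S^c}$ has density $(k/2)^m$.
By a union bound over $S$, the probability that some combination of $j$ terms has risk at most $\varepsilon$ is at most
\[
\frac43\binom kj^2\frac{(k^2\varepsilon)^m}{m!}\,\frac{j!}{k!\,\eta^m}
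=\frac43\binom kj\frac{(k^2/240)^m}{(m!)^2}\le\frac43\Big(\frac{16e^2}{240}\Big)^m<1 .
\]
Here we used $\binom kj\le4^m$, $k\le2m$ and $m!\ge(m/e)^m$.
So some $w$ has the required property.
\end{proof}

\subsection{Arbitrary sums of trees}\label{app:alltrees}

\begin{proof}[Proof of the second point of Corollary~\ref{cor:trees}]
Let $\eta=6\varepsilon$, and equip $\R^k$ with the norm $\|\cdot\|_1/k$.
The label vectors $Y=Hw$ with $\|w\|_1\le1$ are fitted exactly by elements of $\conv\F$.
They have norm at most $1$, and by \eqref{eq:H} they fill a volume at least $\frac34(12\varepsilon)^ke^{\Gamma(\eta)}$.

Suppose that each of them is within $\varepsilon$ of a combination of $T$ trees.
Such a combination lies in the span of $T'=2^qT$ indicators of boxes.
Boxes have at most $(k+1)^{2d}$ distinct traces on the sample, so there are at most $(k+1)^{2dT'}$ such spans.
In each span, the ball of radius $2$ has an $\varepsilon$-net with at most $(5/\varepsilon)^{T'}$ points.
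The balls of radius $2\varepsilon$ around all these points cover the label vectors.
Each ball has volume $(4k\varepsilon)^k/k!\le(12\varepsilon)^k$, so
\[
T'\Big(2d\log(k+1)+\log\frac5\varepsilon\Big)\ge\Gamma(6\varepsilon)-\log\frac43 .
\]
We conclude with $k\le e^2/\eta^2$ and Theorem~\ref{thm:classes}.
\end{proof}

\section{Determinants of standard weak learners}\label{app:classes}

This appendix proves Theorem~\ref{thm:classes}.
We repeatedly use that $k\log(y/k)\le y/e$ for all $k,y>0$.
The first point follows from \eqref{eq:hadamard}, since $\delta_k=0$ when $k$ exceeds the dimension of the span.

\subsection{VC classes}

\citet{haussler1995} proved the following bound.
If a set of sign vectors has VC dimension at most $V$, and any two of them differ on at least a fraction $\alpha$ of the coordinates, then the set has at most $e(V+1)(2e/\alpha)^V$ elements.
This number is at most $(4e^2/\alpha)^V$.

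Consider a non-singular matrix $(h_j(x_i))$ of order $k$.
Order its columns so that each one is as far as possible, in Hamming distance, from the set of the previous ones.
Let $\alpha_jk$ be this distance for column $j\ge2$.
The first $j$ columns are pairwise at distance at least $\alpha_jk$, so $\alpha_j\le4e^2j^{-1/V}$.

The Euclidean distance from column $j$ to the span of the previous columns is thus at most $4e\sqrt k\,j^{-1/(2V)}$.
This also holds for $j=1$.
The absolute determinant is the product of these distances.
With $\beta=(V+1)/(2V)\le1$, we obtain
\[
\frac{\delta_k}{k!}\le\frac{(4e\sqrt k)^k}{(k!)^{1+1/(2V)}}\le\big(50\,k^{-\beta}\big)^k,
\qquad\text{hence}\qquad
\Gamma(\varepsilon)\le\frac\beta e\Big(\frac{50}\varepsilon\Big)^{1/\beta}.
\]

\subsection{Trees: upper bound}

Call \emph{orthant} a function $\prod_{l\in S}\mathbf 1\{x^{(l)}\le\theta_l\}$ with $|S|=p$ and $\theta_l\in\R\cup\{+\infty\}$.
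A tree with subtrees $g_-$ and $g_+$ equals $\mathbf 1\{x^{(l)}\le\theta\}(g_--g_+)+g_+$.
By induction, a tree of depth $q$ is a linear combination of orthants whose absolute coefficients sum to at most $3^q$.
By multilinearity, it suffices to bound $\det M$, where $M$ is a $k\times k$ matrix whose rows correspond to points and whose columns correspond to orthants.

We use the dyadic decomposition familiar from range searching.
Let $w=\lceil\log_2(2k)\rceil$ and $W=w^{p-1}$.
In each coordinate, replace the point values and the thresholds by distinct integers in $\{0,\dots,2k-1\}$, preserving their order and putting points first in case of ties.
Write these integers with $w$ binary digits.
A point is below a threshold exactly when, after their longest common prefix, the point has digit $0$ and the threshold has digit $1$.

A \emph{block} is specified by a set $S=\{l_1<\dots<l_p\}$ and by one prefix for each of $l_1,\dots,l_{p-1}$.
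Its rows are the points that have these prefixes followed by $0$.
Its columns are the orthants with coordinate set $S$ that have these prefixes followed by $1$.
The blocks are disjoint as sets of entries, and $M$ vanishes outside them.
Each column meets at most $W$ blocks, and each row meets at most $\binom dpW$ blocks.

Inside a block, only the comparison in coordinate $l_p$ matters.
After sorting the columns by decreasing threshold, each row of the block is a run of ones followed by zeros.
Given an integer $b\ge1$, round the length of each run down to a multiple of $b$.
A rounded block with $y$ columns has rank at most $y/b$, and each of its rows has lost fewer than $b$ ones.
Summing over the blocks gives a matrix $M_b$ with
\[
\operatorname{rank}M_b\le\frac{kW}b,\qquad \|M-M_b\|_F^2\le k\binom dpWb .
\]

Let $s_1\ge\dots\ge s_k$ be the singular values of $M$.
For $1\le j\le k$, take $b=\lceil2kW/j\rceil\le3kW/j$, so that $\operatorname{rank}M_b\le j/2$.
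The Eckart--Young theorem gives
\[
\frac j2\,s_j^2\le\|M-M_b\|_F^2\le3\binom dp\frac{k^2W^2}j .
\]
Multiplying over $j$ and using $k^k/k!\le e^k$, we obtain, for the class of trees,
\[
\delta_k^{1/k}\le7\cdot3^q\binom dp^{1/2}\lceil\log_2(2k)\rceil^{p-1}.
\]
Only indices $k\le e^2/\varepsilon^2$ matter in \eqref{eq:gamma}.
For these, $\delta_k^{1/k}\le c_2\log^{p-1}(1/\varepsilon)$, with $c_2$ depending on $q$ and $d$.
Therefore
\[
\Gamma(\varepsilon)\le\sup_{k>0}\,k\log\frac{e\,c_2\log^{p-1}(1/\varepsilon)}{k\varepsilon}\le c_2\,\frac{\log^{p-1}(1/\varepsilon)}\varepsilon .
\]

\subsection{Trees: lower bound}

We use tensor powers of the triangular matrix, as \citet{matousek2020} do for the discrepancy of boxes.
Let $U$ be the $m\times m$ triangular matrix of ones.
Its singular values are
\[
\frac1{2\sin\frac{(2j-1)\pi}{4m+2}}\ge\frac m{\pi j},\qquad1\le j\le m.
\]
The matrix $U^{\otimes p}$ contains the values of $m^p$ orthants on the grid $\{1,\dots,m\}^p$, and these orthants are trees of depth $p\le q$.
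Its singular values are the products of $p$ singular values of $U$.

Let $k$ be the number of tuples of positive integers with $j_1\cdots j_p\le m$.
Restricting to $j_1,\dots,j_{p-1}\le m^{1/p}$ gives
\[
k\ge\frac m2\Big(\frac{\log m}p\Big)^{p-1}.
\]
At least $k$ singular values of $U^{\otimes p}$ are at least $m^{p-1}/\pi^p$.
The sum of its squared minors of order $k$ is the $k$-th elementary symmetric function of the squared singular values, so it is at least $(m^{p-1}/\pi^p)^{2k}$.
There are at most $(m^{pk}/k!)^2$ such minors.
Hence $\delta_k/k!\ge(\pi^pm)^{-k}$.

Choosing $m=\lfloor1/(e\pi^p\varepsilon)\rfloor$ gives $\Gamma(\varepsilon)\ge k$, which is the claimed bound for small $\varepsilon$.
For the remaining values $\varepsilon\le1/2$, it follows from \eqref{eq:floor} after decreasing $c_1$.

\section{Implementation details}\label{app:impl}

\subsection{The usual losses}

Before normalization, the three usual losses have $\varphi(r)=\ip{r}{Y}_n$ on a box, and $\varphi=-\infty$ outside it.
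The boxes are as follows.
\begin{description}
\item[Absolute loss] $|y-z|$: $\ -1\le r_i\le1$.
\item[Pinball loss] $\max(\tau(y-z),(\tau-1)(y-z))$: $\ \tau-1\le r_i\le\tau$.
\item[Hinge loss] $\max(0,1-yz)$: $\ 0\le Y_ir_i\le1$.
\end{description}
The normalization of Section~\ref{sec:algorithm} replaces $\varphi(r)$ by $(\varphi(Gr)-D(0))/(GB)-1$.

With $\Sigma=A^2$, the objective of \eqref{P2} is $N(\|r\|_n^2+c^2)+\|A\|_F^2-2\log\det A$, up to a constant.
Its constraints are linear or second-order cone constraints.
The last step of Algorithm~\ref{alg:epb} is a linear program.

The size of \eqref{P2} can be reduced.
Let $\Pi$ be the orthogonal projection onto the span of $a_1,\dots,a_t$.
Replacing $\Sigma$ by $\Pi\Sigma\Pi+I-\Pi$ leaves the constraints unchanged.
It does not increase $\omega$, by Fischer's determinant inequality and $\omega\ge0$.
So \eqref{P2} can be written with $O(n+t^2)$ variables.

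\subsection{The queries are proximal directions}

\begin{proof}[Proof of Property~\ref{prop:prox}]
Shrinking $\Sigma$ makes the last $t$ constraints of \eqref{P2} strict, so they admit Lagrange multipliers.
Hence there are $m_1,\dots,m_t\ge0$ such that $(r,c)$ minimizes
\[
N\big(\|r\|_n^2+c^2\big)-\sum_sm_s\big(c-\ip{r}{g_s}_n\big)
\]
over the set $\{c\le\varphi(r)\}$.
Let $m=\sum_sm_s-2Nc$.
Since $c\le-1$, we have $m>\sum_sm_s\ge0$.
Set $\lambda=2N/m$ and $f=\sum_sm_sg_s/m\in\conv\{0,g_1,\dots,g_t\}$.

The first-order optimality condition reads
\[
c'-c\le\ip{\lambda r+f}{r'-r}_n\qquad\text{whenever }c'\le\varphi(r').
\]
Taking $r'=r$ shows that $c=\varphi(r)$.
Thus $\lambda r+f$ is a supergradient of $\varphi$ at $r$.
By \eqref{eq:prox}, $r=-\Prox^\lambda C(f)$.
\end{proof}

\end{document}
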